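# Sharp Trajectory Recovery for Continuous Mechanism Evolution in Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal mechanism of a latent time series may drift through convex combinations of $K$ atomic mechanisms. The known guarantees for recovering the mixing trajectory require $K\le d+1$, where $d$ is the latent dimension, and contain an approximation error that does not decrease with the trajectory length $T$. We remove both restrictions for stable dynamics. With $L$ lags, the coefficients are identifiable exactly when the mechanisms are affinely independent, which allows $K=Ld^2+1$. Over trajectories of total variation at most $V$, the minimax mean squared error is asymptotically $(V\tau/T)^{2/3}$ up to absolute constants, where $\tau$ is the largest trace of the inverse Fisher information. The constant is at least an explicit number $\kappa_*=0.4721\ldots$, and it converges to $\kappa_*$ as the effective number of mechanisms grows.

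## 1. Introduction

Temporal causal representation learning (CRL) recovers latent variables and their dynamics from high-dimensional time series. Most of its theory lets the dynamics jump among finitely many regimes. Many systems pass through intermediate states instead, as a patient does between stages of a disease. Fan, Zhang & Cheng (2026) model such a state as a convex combination of $K$ *atomic mechanisms*. Their framework, TRACE, learns the atoms from pure-domain data and then estimates the mixing coefficients along a test trajectory.

Their main result (Theorems 4.2–4.3 of that paper) assumes $K\le d+1$ and i.i.d. sub-Gaussian residuals of scale $\sigma$. For paths of total variation at most $V$, it states the mean squared error bound

$$O\Big((V/T)^{2/3}\nu^{1/3}+\delta_{\rm approx}^2/\sigma_{\min}^2\Big),\qquad \nu=(K-1)\sigma^2/\sigma_{\min}^2. \tag{1}$$

Here $\sigma_{\min}$ is the least singular value of a matrix of domain mean shifts, and $\delta_{\rm approx}$ is a linearization error. The second term does not decrease with $T$, so (1) does not give consistency. The extension to unrestricted $K$ is left open.

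We therefore ask: **how many mechanisms can be separated along one trajectory, and what is the smallest achievable error?**

**Our Approach.** Mean shifts live in $\mathbb R^d$, but transition kernels carry $Ld^2$ parameters. We show that the pure domains determine every mixed kernel. A score correction then turns the dependent trajectory into a noisy copy of the mixing path with negligible bias. We denoise this copy by singular value shrinkage, whose risk is governed by the spectrum of a weighted path graph.

**Contributions.** **(1) Capacity.** We raise the capacity from $d+1$ to the optimal $Ld^2+1$ and find the exact sparsity threshold for unrestricted $K$. **(2) Consistency.** We prove pointwise and trajectory bounds with no approximation floor and no i.i.d. assumption on the encoded residuals. **(3) Optimality.** We determine the asymptotic minimax risk of each model up to absolute constants. **(4) Sharp constant.** We compute the constant in closed form in the limit of many mechanisms.

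## 2. Related Work

**Causal Representation Learning.** Yao et al. (2022) identify temporal latents up to component-wise maps. Balsells-Rodas et al. (2026) and Yamada et al. (2026) treat switching regimes and instantaneous effects. These results identify representations and do not give rates for mixing paths. TRACE is the closest work, and we use its model. Removing a monotone distortion through additive noise is an idea from transformation models (Horowitz, 1996).

**Time-Varying Dynamics.** Dahlhaus et al. (1999) and Moulines et al. (2005) give rates for time-varying linear autoregressions. Truquet (2017) develops perturbation bounds of the kind used in Lemma A.1. Donnat et al. (2025) study total variation penalties across linear systems. Li et al. (2026) determine the dimension dependence of exp-concave dynamic regret up to logarithms, which concerns prediction and not parameter recovery.

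**Total Variation and Sharp Constants.** The rate $T^{-2/3}$ is classical for independent data (Mammen & van de Geer, 1997; Donoho & Johnstone, 1998). Sharp constants are known for Sobolev ellipsoids (Pinsker, 1980; Efromovich, 1996). Matsuda (2022) attains them for vector signals with the shrinkage rule of Efron & Morris (1972), which we also use. A total variation ball is a union of ellipsoids, and we must find the hardest one. Krein (1955) solved the related extremal problem for a single eigenvalue of a string. We need a sum over eigenvalues, and we use a contour argument in the tradition of trace formulas (see Eckhardt & Kostenko, 2023). To our knowledge, Lemma A.3 and the constant $\kappa_*$ are new.

## 3. Problem Formulation

### 3.1 Generative Model

Let $u_t=(z_{t-1},\dots,z_{t-L})\in\mathbb R^{Ld}$ and $W^{(0)},\dots,W^{(K-1)}\in\mathbb R^{d\times Ld}$. For $t=1,\dots,T$,

$$z_t=\phi(W(\alpha_t)u_t)+\epsilon_t,\qquad x_t=g(z_t),\qquad W(\alpha)=\sum_k\alpha_kW^{(k)}.$$

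The path $\alpha_t$ is deterministic and lies in the simplex $\Delta^{K-1}$. The map $g$ is invertible, and $\phi$ acts component-wise. We write $W_i$ for row $i$ of $W$. The initial window $u_1$ is independent of the noise and has a fixed law with an exponential moment.

**Assumption 3.1 (Noise).** The $\epsilon_t$ are i.i.d., with independent centered coordinates and an exponential moment. Their density $q$ is positive and $C^1$, and $\psi=-\nabla\log q$ is Lipschitz.

Gaussian and logistic noise qualify.

### 3.2 Mechanism Parameterization

**Assumption 3.2 (Activation).** The function $\phi$ is Lipschitz. Its derivative is Lipschitz on each interval between finitely many kinks, and is bounded below by a positive constant on each bounded set. Each row is nonzero in some $W^{(k)}$. If $\phi$ has kinks, no row of any $W(\alpha)$ vanishes.

At a kink, $\phi'$ denotes the right derivative.

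**Assumption 3.3 (Stability).** For some norm $|\cdot|$ on $\mathbb R^d$, some $\rho\in(0,1)$ and some $b_0\ge0$, all $\alpha$ and $u=(u^{(1)},\dots,u^{(L)})$ satisfy $|\phi(W(\alpha)u)|\le b_0+\rho\max_l|u^{(l)}|$.

Stability holds for tanh with arbitrary matrices. It holds for LeakyReLU and softplus when, for example, all rows have $\ell_1$ norm below one.

### 3.3 Problem Statement

Like the recovery theorems of TRACE, we start from the conclusion of its latent identifiability theorem. An encoder returns $\hat z_t$, whose coordinates are a permutation of $h_1(z_{t,1}),\dots,h_d(z_{t,d})$, with each $h_i$ continuous and strictly monotone. The variability condition behind that theorem survives the addition of domains, so it does not limit $K$.

Training supplies the stationary law of $(\hat z_{t-L},\dots,\hat z_t)$ in each pure domain. None of $h$, $\phi$, $q$ and $W^{(k)}$ is given. At test time we see one encoded trajectory, including its initial window, and must recover the mixing path.

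## 4. Identifiability Theory

We first determine what is identifiable and then how accurately it can be recovered. All proofs are in Appendix A, and Assumptions 3.1–3.3 are in force throughout. The symbol $C_0$ denotes absolute constants. The constants $C,c>0$ may depend on the model, but not on $T$, $V$ or the path.

### 4.1 Identifiability of Mixed Mechanisms

**Theorem 4.1 (Exact Capacity).** *The pure-domain laws determine the transition kernel of $\hat z_t$ under every $\alpha\in\Delta^{K-1}$. Two vectors $\alpha,\alpha'$ give the same kernel if and only if $W(\alpha)=W(\alpha')$. Hence $\alpha$ is identifiable on the whole simplex if and only if the $W^{(k)}$ are affinely independent. The largest such $K$ is $Ld^2+1$.*

### 4.2 Recovery of Mixing Coefficients

Let $\theta\in\Theta\subset\mathbb R^r$, $r\ge1$, be affine coordinates on the convex hull of the $W^{(k)}$. Thus $\Theta$ is compact and convex with nonempty interior, and $\theta\mapsto W(\theta)$ is injective. For affinely independent mechanisms we take $\theta=(\alpha_1,\dots,\alpha_{K-1})$, as in TRACE.

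Put $f(u;\theta)=\phi(W(\theta)u)$, and let $J(u;\theta)$ be its Jacobian in $\theta$, computed by the chain rule. Let $\pi_\theta$ be the stationary law of $u_t$ under constant $\theta$, and let $M=\mathbb E\,\psi(\epsilon)\psi(\epsilon)^\top$. Define

$$I(\theta)=\int J^\top MJ\,d\pi_\theta,\qquad \tau=\max_\Theta\operatorname{tr}I(\theta)^{-1},\qquad \chi=\frac1\tau\max_\Theta\|I(\theta)^{-1}\|_{\rm op}.$$

The ratio $1/\chi\in[1,r]$ is the *effective number of mechanisms*. The local variation of a path is $v_{t,n}=\sum_{j=1}^n\|\theta_{t-j+1}-\theta_{t-j}\|$, and its total variation is $v_{T,T-1}$.

**Theorem 4.2 (Pointwise Recovery).** *The online estimator $\tilde\theta_t$ of Section 5 satisfies the following for every path. With probability at least $1-T^{-4}$, for all $2\le t\le T$,*

$$\|\tilde\theta_t-\theta_t\|\le C(\log T)^4\min_{1\le n<t}\big(n^{-1/2}+v_{t,n}\big).$$

To state the main theorem, let $x_*$ be the smaller root of $8x/\pi-3x^2/2=1$, and set

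$$x_*=\frac{8-\sqrt{64-6\pi^2}}{3\pi}\approx0.6168,\qquad c_*=\frac{2x_*^2}{\pi}-\frac{x_*^3}{2},\qquad \kappa_*=3\Big(\frac{c_*}2\Big)^{2/3}\approx0.4721 .$$

Let $\mathcal R_T(V)$ be the minimax value of $T^{-1}\sum_t\mathbb E\|\hat\theta_t-\theta_t\|^2$ over paths in $\Theta$ of total variation at most $V$. Such paths may jump.

**Theorem 4.3 (Sharp Trajectory Recovery).**

*(i) For all $T\ge2$ and $V>0$, the estimator of Section 5 satisfies, on every path of total variation at most $V$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\hat\theta_t-\theta_t\|^2\le\big(\kappa_*+C_0\chi^{1/48}\big)\Big(\frac{V\tau}{T}\Big)^{2/3}+\frac{C(1+V)(\log T)^{48}}{T}.$$

*(ii) For every fixed $V>0$, even if the model and the latent states are revealed,*

$$\liminf_{T\to\infty}\ (V\tau/T)^{-2/3}\,\mathcal R_T(V)\ge\kappa_*.$$

Since $\chi\le1$, the two bounds match asymptotically up to an absolute factor in every model. Their ratio tends to one as $\chi\to0$.

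**Corollary 4.4 (Unrestricted $K$).** *For any $K$, Theorem 4.3 applies to the recovery of $W(\alpha_t)$, with error and variation measured in Frobenius norm. Suppose in addition that each $\alpha_t$ has at most $s$ nonzero entries.*

*(a) If $2s\le Ld^2+1$ and the $W^{(k)}$ are in general position, then paths $\alpha_t$ of bounded variation are recoverable with mean squared error $O(T^{-2/3})$.*

*(b) If $2s>Ld^2+1$ and $K>2s$, then for every choice of mechanisms, two distinct $s$-sparse vectors give the same kernel.*

**Remark 4.5 (Comparison with (1)).** The exponent $1/3$ on $\nu$ in (1) cannot hold with an absolute constant. For i.i.d. Gaussian residuals and orthogonal mean shifts of equal length, the Fisher information is constant and $\tau=\nu$. The argument of Appendix A.7 then gives the lower bound $(\kappa_*+o(1))(V\nu/T)^{2/3}$. Also, the estimator behind (1) is linear, and linear smoothers cannot beat $T^{-1/2}$ on total variation balls (Donoho & Johnstone, 1998). Theorem 4.3 therefore corrects the first term of (1) as well as removing the second.

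**Remark 4.6 (Hardest Trajectories).** The number $\kappa_*$ exceeds Pinsker's constant $(3/(4\pi^2))^{1/3}\approx0.4236$ for the Sobolev ball inside the total variation ball. The paths in our lower bound are staircases with about $T^{1/3}$ equally spaced jumps.

## 5. Method

### 5.1 Stage 1: Calibrating the Representation

Choose any model that satisfies the assumptions and reproduces the pure-domain laws, and invert its component-wise maps. By Appendix A.2, the result is an affine image of the true latent process, and it follows the chosen model with the true $\alpha_t$. From now on we treat $z_t$ as observed and $f,q$ as known. The matrices in Corollary 4.4 refer to this calibration.

### 5.2 Stage 2: Mechanism Trajectory Inference

Let $\ell=\lceil\log^2T\rceil$.

**Pilot.** Let $\bar\phi$ be an antiderivative of $\phi$. For $1\le n<t$, let $\hat\theta_{t,n}$ minimize over $\Theta$ the convex matching loss (Auer et al., 1995)

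$$\sum_{s=t-n}^{t-1}\Big[\sum_i\bar\phi(W_i(\theta)u_s)-z_s^\top W(\theta)u_s\Big].$$

Following Lepski (1990), take the largest $n<t$ such that $\|\hat\theta_{t,n}-\hat\theta_{t,n'}\|\le4\ell^2/\sqrt{n'}$ for all $n'\le n$, and set $\tilde\theta_t=\hat\theta_{t,n}$. For $t\le1$, let $\tilde\theta_t$ be a fixed point of $\Theta$.

**Score Correction.** Apply Le Cam's one-step correction at the delayed pilot $\theta'=\tilde\theta_{t-\ell}$:

$$Y_t=\theta'+I(\theta')^{-1}J(u_t;\theta')^\top\psi\big(z_t-f(u_t;\theta')\big).$$

**Two-Scale Denoising.** Set

$$n_*=(T\sqrt\tau/V)^{2/3},\qquad \eta=\chi^{1/8},\qquad P=\lceil\eta^{-2}\rceil,$$

and let $n_1$ be the largest power of two not exceeding $\max(1,\eta n_*)$. Cut time into *cells* of length $n_1$, and cut the remainder into cells whose lengths are distinct powers of two.

Each cell has an orthonormal Haar basis. It consists of the normalized indicator of the cell and, for each dyadic subinterval of length $n\ge2$, a detail vector equal to $\pm n^{-1/2}$ on the two halves. Compute $Y[w]=\sum_tw_tY_t$ for all these vectors $w$, and proceed as follows.

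1. Replace each detail coefficient $y$ of scale $n$ by $(1-\lambda_n/\|y\|)_+\,y$, where $\lambda_n=\sqrt\tau\,(n_*/n)^{1/3}$.
2. Collect the full cells into consecutive *groups* of $P$. Stack the indicator coefficients of a group as the rows of a $P\times r$ matrix. Replace each singular value $y$ by $(y-\hat\sigma^2/y)_+$. Here $\hat\sigma^2=\operatorname{tr}I(\tilde\theta_{t_0-\ell})^{-1}$ and $t_0$ is the first time in the group. Indicator coefficients of leftover cells are unchanged.
3. Invert the transform and project each value onto $\Theta$ to obtain $\hat\theta_t$.

## 6. Example: Single-Edge Mechanisms

Single-edge perturbations, the design used in the synthetic experiments of TRACE, reach both the full capacity and the sharp constant. Let $L=1$, and let $\phi$ be LeakyReLU with negative slope $a\in(0,1)$. Let the noise coordinates be identically distributed with variance $\sigma_\epsilon^2$, so that $M=m_0\mathrm{Id}$. Take $W^{(0)}=\mathrm{Id}/2$ and $W^{(k)}=W^{(0)}+\beta E_k$, with distinct matrix units $E_k$ and $0<\beta\le1/4$. The assumptions hold, and $r=K-1$ can be as large as $d^2$.

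Under $\pi_\theta$ we have $\mathbb E\,uu^\top\succeq\sigma_\epsilon^2\mathrm{Id}$. The rows have $\ell_1$ norm at most $3/4$, so stationarity and Minkowski's inequality give $\mathbb E\,u_j^2\le16\sigma_\epsilon^2$. With $b=m_0\sigma_\epsilon^2\beta^2$, it follows that $I(\theta)\succeq a^2b\,\mathrm{Id}$ and $\operatorname{tr}I(\theta)\le16rb$. Since $\operatorname{tr}I^{-1}\ge r^2/\operatorname{tr}I$,

$$\frac{K-1}{16b}\le\tau\le\frac{K-1}{a^2b},\qquad\chi\le\frac{16}{a^2(K-1)}.$$

Hence $\mathcal R_T(V)\sim\kappa_*(V\tau/T)^{2/3}$ when first $T\to\infty$ and then $K\to\infty$.

## 7. Conclusion

Pure-domain laws suffice to track up to $Ld^2+1$ mechanisms along one dependent trajectory, with no error floor. The trace of the inverse Fisher information sets the difficulty, and the minimax constant tends to $\kappa_*$ as the effective number of mechanisms grows.

**Limitations.** We treat the pure-domain laws as known, as TRACE's recovery theorems treat the pure-domain means, and we prove no sample bound for Stage 1. Assumptions 3.1–3.3 replace TRACE's residual model and are not implied by it. The final estimator uses $V$. For fixed $\chi$, the minimax constant is bracketed but not computed. The remainder in Theorem 4.3 is not optimized and can dominate at short horizons.

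## A. Proofs and Theoretical Foundations

In the upper bounds we may assume that $T$ exceeds a model-dependent threshold, since $\Theta$ is bounded and $C$ can be enlarged. The $o(1)$ terms there are uniform in $V$ and the path.

### A.1 Background: Martingale and Ergodic Estimates

Let $\mathcal F_t=\sigma(u_1,\dots,u_t)$ and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Martingale differences $X_t$ in a Euclidean space satisfy the Burkholder and Rosenthal inequalities (Burkholder, 1991; Pinelis, 1994). For $p\ge2$,

$$\Big\|\sum X_t\Big\|_p\le p\Big(\sum\|X_t\|_p^2\Big)^{1/2},$$

$$\mathbb E\Big\|\sum X_t\Big\|^6\le C_0\,\mathbb E\Big(\sum\mathbb E[\|X_t\|^2\mid\mathcal F_t]\Big)^3+C_0\sum\mathbb E\|X_t\|^6.$$

Suppose instead that $X_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[X_t\mid\mathcal F_{t-\ell}]=0$. Splitting time into residue classes modulo $\ell+1$ gives

$$\Big\|\sum X_t\Big\|_p\le p\sqrt{\ell+1}\,\Big(\sum\|X_t\|_p^2\Big)^{1/2}.\tag{2}$$

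Put $\varrho=\rho^{1/L}$ and $|u|_*=\max_l\varrho^{l-1}|u^{(l)}|$. Assumption 3.3 gives

$$|u_{t+1}|_*\le\varrho|u_t|_*+b_0+|\epsilon_t|.\tag{3}$$

**Lemma A.1.** *There are $c_1>0$ and $\gamma<1$ such that the following hold for all paths and all $\theta,\theta'\in\Theta$.*

*(a) $\mathbb Ee^{2c_1|u_t|_*}\le C$. For $t\ge s+L$, the density of $u_t$ given $\mathcal F_s$ is at most $Ce^{c_1|u_s|_*-c_1|u|_*}$. The law $\pi_\theta$ exists, is unique, and has a positive density at most $Ce^{-c_1|u|_*}$.*

*(b) If $\|H(u)\|\le1+\|u\|^2$ and $s\le t$, then*

$$\|\mathbb E[H(u_t)\mid\mathcal F_s]-\pi_\theta H\|\le C(1+\|u_s\|^3)\Big(\gamma^{t-s}+\max_{s\le j\le t}\|\theta_j-\theta\|\Big).$$

*(c) For fixed $p\ge1$ and $k\ge0$,*

$$\int(1+\|u\|)^k\|J(u;\theta)-J(u;\theta')\|^pe^{-c_1|u|_*}\,du\le C\|\theta-\theta'\|.$$

*(d) $I(\theta)$ is positive definite, and $I(\theta)^{-1}$ is bounded and Lipschitz.*

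*Proof.* **Step 1: Densities.** Iterating (3) gives $\mathbb E[e^{c|u_t|_*}\mid\mathcal F_s]\le Ce^{c|u_s|_*}$ for small $c$, and likewise for polynomial moments. By Cauchy–Schwarz, each factor of $q$ satisfies $q_i(x)\le\int_{|y|\ge|x|}|q_i'|\le Ce^{-c|x|}$.

The density of $u_{t+L}$ given $u_t$ is $\prod_{j=t}^{t+L-1}q(z_j-f(u_j;\theta_j))$. It is uniformly bounded below when both windows lie in a bounded set. By (3), it is at most $Ce^{c_1|u_t|_*-c_1|u_{t+L}|_*}$ for small $c_1$. This proves the first two claims of (a).

**Step 2: Ergodicity.** We use Harris' theorem (Hairer & Mattingly, 2011). Suppose a kernel $\mathsf P$ satisfies $\mathsf P\mathcal V\le\gamma_0\mathcal V+C$ with $\gamma_0<1$, and is uniformly minorized on $\{\mathcal V\le R\}$ for some $R>2C/(1-\gamma_0)$. Then it has a unique invariant law $\pi$, and $\mathsf P^nH\to\pi H$ geometrically in the norm $\sup|H|/(1+\mathcal V)$. The constants depend only on these data.

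Let $\mathsf P_\theta$ be the kernel of $u_t$. By (3) and Step 1, the theorem applies to $\mathsf P_\theta^L$ with $\mathcal V=|u|_*^2$. Hence $\|\mathsf P_\theta^nH(u)-\pi_\theta H\|\le C\gamma^n(1+\|u\|^2)$. The exponential moment bound passes to $\pi_\theta$ by truncation. Invariance and Step 1 then complete (a).

**Step 3: Perturbation.** Differentiating $q(z-m)$ along the segment from $m=f(u;\theta)$ to $m=f(u;\theta')$ gives

$$\|(\mathsf P_{\theta'}-\mathsf P_\theta)H(u)\|\le C\|\theta'-\theta\|(1+\|u\|^3).$$

Insert this bound and Step 2 into the telescoping identity

$$\mathsf P_{\theta_s}\cdots\mathsf P_{\theta_{t-1}}H-\mathsf P_\theta^{t-s}H=\sum_{j=s}^{t-1}\mathsf P_{\theta_s}\cdots\mathsf P_{\theta_{j-1}}(\mathsf P_{\theta_j}-\mathsf P_\theta)\big(\mathsf P_\theta^{t-1-j}H-\pi_\theta H\big).$$

Summing the geometric series proves (b).

**Step 4: Kinks.** Put $e=\|\theta-\theta'\|$. We have $|\phi'(W_i(\theta)u)-\phi'(W_i(\theta')u)|\le Ce\|u\|$ unless a kink lies within $Ce\|u\|$ of $W_i(\theta)u$. If kinks exist, then $\|W_i(\theta)\|\ge c$. So the exceptional $u$ with $\|u\|\le m$ have volume at most $Cem^{Ld}$. Since $\phi'$ is bounded, summing over the shells $m-1\le\|u\|<m$ proves (c).

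The matrix $I(\theta)$ is positive definite because $M\succ0$, $\phi'>0$, $W(\cdot)$ is injective and $\pi_\theta$ has positive density. Applying (b) to a constant path gives $\|\pi_\theta H-\pi_{\theta'}H\|\le Ce$. With (c), this makes $I$ Lipschitz, and compactness gives (d). ∎

### A.2 Proof of Theorem 4.1: Exact Capacity

Take two models with the same pure-domain laws, and mark the second with tildes. The stationary densities are positive, so both encoders have the same range, an open box. After relabeling coordinates, $\tilde z=G(z)$, where each $G_i$ is a monotone homeomorphism of $\mathbb R$. The kernels are weakly continuous, so they agree at every $u$:

$$G_i\big(\phi(W_i^{(k)}u)+\epsilon_i\big)\overset{d}{=}\tilde\phi\big(\tilde W_i^{(k)}G(u)\big)+\tilde\epsilon_i.\tag{4}$$

Here $G$ acts on each lag of $u$.

**Step 1: $G$ is affine.** Choose $k$ with $W_i^{(k)}\ne0$. Then $m=\phi(W_i^{(k)}u)$ ranges over an open interval. By (4), the laws of $G_i(m+\epsilon_i)$ are translates of one another. The quantiles of $\epsilon_i$ cover $\mathbb R$, so $G_i(m+y)-G_i(m'+y)$ does not depend on $y$.

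Thus $G_i(y+a)-G_i(y)$ depends only on $a$, first for small $a$ and then for all $a$ by telescoping. This increment is continuous and additive in $a$, so $G_i$ is affine.

**Step 2: Mixtures agree.** Taking means in (4) gives $G_i(\phi(W_i^{(k)}u))=\tilde\phi(\tilde W_i^{(k)}G(u))$. Consequently $\tilde\epsilon_i$ has the law of $G_i'\epsilon_i$. The function $F=\tilde\phi^{-1}\circ G_i\circ\phi$ satisfies

$$F(W_i^{(k)}u)=\tilde W_i^{(k)}G(u)\qquad\text{for all }k,u.$$

A nonzero row shows that $F$ is defined on $\mathbb R$ and affine. We can therefore average this identity with weights $\alpha_k$. Hence (4) holds for $W(\alpha)$ and $\tilde W(\alpha)$, and independence of the coordinates gives equality of the mixed kernels.

**Step 3: Capacity.** The noise is centered and $\phi$ is injective. So within one model, two kernels agree exactly when $W(\alpha)=W(\alpha')$. At most $Ld^2+1$ matrices can be affinely independent. This number is attained with LeakyReLU by $W^{(0)}=(\mathrm{Id}/2,0,\dots,0)$ and $W^{(k)}=W^{(0)}+E_k/4$, where $E_k$ runs over all matrix units. ∎

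### A.3 Proof of Theorem 4.2: Pointwise Recovery

**Step 1: A good event.** Let $A_s=u_su_s^\top\mathbf 1\{\|u_s\|\le1\}$. Exponential tails give $\|u_s\|_p+\|\epsilon_s\|_p\le Cp$. Apply Burkholder's inequality, (2) and Markov's inequality with $p=\lceil7\log T\rceil$, and take a union bound. On an event $\mathcal E$ of probability at least $1-T^{-4}$, we have $\max_s\|u_s\|\le C\log T$ and

$$\Big\|\sum\epsilon_su_s^\top\Big\|_F\le C\sqrt n\log^3T,\qquad\Big\|\sum_{s>\ell}\big(A_s-\mathbb E[A_s\mid\mathcal F_{s-\ell}]\big)\Big\|_F\le C\ell\sqrt n,$$

where the sums run over any time interval of any length $n$.

If $\|u_{s-\ell}\|\le C\log T$, then (3) puts $u_{s-L}$ in a fixed ball with conditional probability at least $1/2$. The density lower bound in the proof of Lemma A.1 then gives $\mathbb E[A_s\mid\mathcal F_{s-\ell}]\succeq c\,\mathrm{Id}$. So on $\mathcal E$, every interval of length $n\ge\ell^3$ has $\sum A_s\succeq cn\,\mathrm{Id}$.

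**Step 2: One window.** Put $D=W(\hat\theta_{t,n})-W(\theta_t)$. First-order optimality gives

$$\sum_s\langle f(u_s;\hat\theta_{t,n})-f(u_s;\theta_t),Du_s\rangle\le\sum_s\langle\epsilon_s+f(u_s;\theta_s)-f(u_s;\theta_t),Du_s\rangle.$$

Each term on the left is nonnegative, and is at least $c\|Du_s\|^2$ when $\|u_s\|\le1$. On $\mathcal E$ and for $n\ge\ell^3$, the left side is thus at least $cn\|D\|_F^2$. The right side is at most $C(\sqrt n+nv_{t,n})\|D\|_F\log^3T$. Therefore

$$\|\hat\theta_{t,n}-\theta_t\|\le\ell^2(n^{-1/2}+v_{t,n}).\tag{5}$$

For $n<\ell^3$, (5) holds because its right side exceeds the diameter of $\Theta$.

**Step 3: Window selection.** Let $m_t$ be the least $n<t$ with $v_{t,n}>n^{-1/2}$, and let $m_t=t$ if there is none. If $m_t\ge2$, then by (5) the window $m_t-1$ has error at most $2\ell^2/\sqrt{m_t-1}$ and passes the selection test. The selected estimate lies within $4\ell^2/\sqrt{m_t-1}$ of it. So on $\mathcal E$,

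$$\|\tilde\theta_t-\theta_t\|\le9\ell^2m_t^{-1/2}.\tag{6}$$

This bound is trivial when $m_t=1$. Considering $n<m_t$ and $n\ge m_t$ separately shows that $m_t^{-1/2}\le n^{-1/2}+v_{t,n}$ for all $n<t$. ∎

We record one consequence. If $m_t<t$, then

$$m_t^{-2}\le m_t^{-3/2}v_{t,m_t}\le\sum_{j<t}j^{-3/2}\|\theta_{t-j+1}-\theta_{t-j}\|.$$

Hence every path of total variation at most $V$ satisfies

$$\sum_tm_t^{-2}\le\sum_tt^{-2}+V\sum_jj^{-3/2}\le3(1+V).\tag{7}$$

### A.4 Removing the Approximation Error

Fix a path of total variation at most $V$. For $t>\ell$, put $a_t=9\ell^2m_{t-\ell}^{-1/2}+v_{t,\ell}$. Call $t$ *regular* if $t>\ell$ and $a_t\le\ell^{-4}$. This property is deterministic. By (7) and $\sum_tv_{t,\ell}\le\ell V$, at most $C\ell^{24}(1+V)$ times are irregular.

**Lemma A.2.** *We can write $Y_t=\theta_t+\xi_t+b_t$ so that the following hold.*

*(a) $\sum_t\mathbb E\|b_t\|^2\le C\ell^{24}(1+V)$.*

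*(b) For deterministic unit vectors $w\in\mathbb R^T$ and $v\in\mathbb R^r$,*

$$\mathbb E\|\xi[w]\|^2\le2\tau,\qquad\mathbb E\langle v,\xi[w]\rangle^2\le2\chi\tau,\qquad\mathbb E\|\xi[w]\|^6\le C_0\tau^3(1+\ell^2\|w\|_\infty^3).$$

*(c) Let $w,w'$ be normalized indicators of equal or disjoint intervals, each consisting of $n\ge\ell^2$ regular times. Then*

$$\mathbb E\Big|\langle\xi[w],\xi[w']\rangle-\sum_tw_tw_t'\operatorname{tr}I(\theta_t)^{-1}\Big|\le2\sqrt\chi\,\tau+o(1).$$

*Proof.* At regular times put $b_t=\mathbb E[Y_t-\theta_t\mid\mathcal F_{t-\ell}]$. At irregular times put $b_t=Y_t-\theta_t$, so that $\xi_t=0$ and $\mathbb E\|b_t\|^2\le C$.

**Step 1: The bias is of second order.** Let $t$ be regular, $\theta'=\tilde\theta_{t-\ell}$ and $e=\theta'-\theta_t$. By (6), $\|e\|\le a_t$ on $\mathcal E$. Since $a_t\ge T^{-1/2}$, we get $\|e\|_8\le Ca_t$.

The function $\Psi(v)=\mathbb E\psi(\epsilon+v)$ vanishes at zero. Its derivative $\mathbb E\,\psi(\epsilon+v)\psi(\epsilon)^\top$ is Lipschitz in $v$. So $\Psi(v)=Mv+O(\|v\|^2)$, and also $\|\Psi(v)\|\le C\|v\|$. Now

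$$b_t=e+I(\theta')^{-1}\mathbb E[H(u_t)\mid\mathcal F_{t-\ell}],\qquad H(u)=J(u;\theta')^\top\Psi\big(f(u;\theta_t)-f(u;\theta')\big).$$

We have $f(u;\theta_t)-f(u;\theta')=-\int_0^1J(u;\theta'-se)\,e\,ds$. Lemma A.1(a) and (c) therefore give $\pi_{\theta'}H=-I(\theta')e+O(\|e\|^2)$.

Also $\|H(u)\|\le C\|e\|\|u\|^2$. Both $\theta'$ and $H$ are $\mathcal F_{t-\ell}$-measurable, so Lemma A.1(b) applies with reference point $\theta'$. Since $\gamma^\ell\le a_t$, it yields

$$\|b_t\|\le C(1+\|u_{t-\ell}\|^3)\,\|e\|\,(\|e\|+a_t).$$

By Cauchy–Schwarz, $\mathbb E\|b_t\|^2\le Ca_t^4$. By (7), these terms sum to at most $C\ell^8(1+V)$ over the regular times. This proves (a).

**Step 2: Comparison with the true score.** Put $\xi_t^*=I(\theta_t)^{-1}J(u_t;\theta_t)^\top\psi(\epsilon_t)$ at regular times, and $\xi_t^*=0$ otherwise. These are martingale differences with bounded moments of every order. At regular times,

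$$\|Y_t-\theta_t-\xi_t^*\|\le C(1+\|\epsilon_t\|)\Big(\|e\|(1+\|u_t\|^2)+\|J(u_t;\theta')-J(u_t;\theta_t)\|\Big).$$

Condition on $\mathcal F_{t-\ell}$ and use Lemma A.1(a) and (c). The sixth moment of the left side is at most $C\,\mathbb E[e^{c_1|u_{t-\ell}|_*}\|e\|]\le Ca_t$. Centering gives $\|\xi_t-\xi_t^*\|_6\le C\ell^{-2/3}$. Then (2) gives

$$\|\xi[w]-\xi^*[w]\|_6\le C\ell^{-1/6}=o(1).\tag{8}$$

**Step 3: Moments.** Let $\Gamma_t=\mathbb E[\xi_t^*\xi_t^{*\top}\mid\mathcal F_t]$. At regular times, Lemma A.1(b) gives

$$\|\mathbb E[\Gamma_t\mid\mathcal F_{t-\ell}]-I(\theta_t)^{-1}\|\le C(1+\|u_{t-\ell}\|^3)\ell^{-4}.\tag{9}$$

Hence $\mathbb E\|\xi^*[w]\|^2\le\tau+o(1)$ and $\mathbb E\langle v,\xi^*[w]\rangle^2\le\chi\tau+o(1)$ whenever $\|w\|\le1$. By (2) and (9),

$$\Big\|\sum w_t^2\operatorname{tr}\Gamma_t\Big\|_3\le\tau+o(1)+C\sqrt\ell\,\|w\|_\infty.$$

Rosenthal's inequality now gives $\mathbb E\|\xi^*[w]\|^6\le C_0\tau^3+C\ell^{3/2}\|w\|_\infty^3$. With (8), this proves (b) for large $T$.

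**Step 4: Inner products.** Order the intervals so that $w$ does not come after $w'$. Let $U_t=\sum_{s<t}w_s\xi_s^*$ and $Z=\sum_tw_t'\langle U_t,\xi_t^*\rangle$. Then $\langle\xi^*[w],\xi^*[w']\rangle$ equals $Z$ for disjoint intervals, and $2Z+\sum w_t^2\|\xi_t^*\|^2$ for equal ones. By (2) and (9), the last sum is within $o(1)$ of $\sum w_t^2\operatorname{tr}I(\theta_t)^{-1}$ in $L^2$.

Orthogonality of martingale differences gives $\mathbb EZ^2=\sum w_t'^2\,\mathbb E\,U_t^\top\Gamma_tU_t$. We have $\|U_t\|_4\le C$ and $\|U_t-U_{t-\ell}\|_4\le C\sqrt{\ell/n}=o(1)$. So we may replace $U_t$ by $U_{t-\ell}$ at cost $o(1)$ and apply (9). This gives $\mathbb EZ^2\le\chi\tau^2+o(1)$. With (8), we obtain (c). ∎

### A.5 A Sharp Spectral Inequality for Weighted Paths

**Lemma A.3.** *Let $\mu_1,\dots,\mu_{P-1}>0$. Define the symmetric $P\times P$ matrix $\Lambda$ by $y^\top\Lambda y=\sum_i(y_{i+1}-y_i)^2/\mu_i$. Then*

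$$\operatorname{tr}\big(\mathrm{Id}-\Lambda^{1/2}\big)_+^2\le c_*R+\tfrac32,\qquad R=\Big(P\sum_i\mu_i\Big)^{1/2}.$$

*Proof.* The case $P=1$ is trivial, so let $P\ge2$.

**Step 1: Transfer matrix.** With $s=R/P$ and $z\in\mathbb C$, consider the recursion

$$p_i=p_{i-1}-zs\,y_i,\qquad y_{i+1}=y_i+z(\mu_i/s)\,p_i.$$

For $z\neq0$, its solutions with $p_0=p_P=0$ are exactly the solutions of $\Lambda y=z^2y$. Let $A(z)$ be the matrix taking $(y_1,p_0)$ to $(y_P,p_P)$. It has determinant one. Its entries are real polynomials, even on the diagonal and odd off it. Also $A_{12}=Rz+O(z^3)$ and $A_{21}=-Rz+O(z^3)$. Define

$$E=\tfrac12\big(A_{11}+A_{22}-i(A_{12}-A_{21})\big),\qquad F=A_{11}+iA_{21}.$$

These are the final values of $y+ip$ from the initial vectors $(1/2,-i/2)$ and $(1,0)$.

Consider the quantity $|y+ip|^2-|y-ip|^2=4\operatorname{Im}(y\bar p)$. The two kinds of step increase it by $4s|y|^2\operatorname{Im}z$ and $4(\mu_i/s)|p|^2\operatorname{Im}z$. Hence $|E|\ge1$ for $\operatorname{Im}z\ge0$, and $F\ne0$ for $\operatorname{Im}z>0$. For real $z$, we have $|E|^2-|F-E|^2=\det A=1$, so $|F/E-1|<1$.

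All zeros of $E$ and $F$ therefore lie in the open lower half-plane. Along the real axis their arguments are strictly decreasing, vanish at zero, and differ by less than $\pi/2$.

**Step 2: Counting eigenvalues.** Let $\Phi=i\log E$ with $\Phi(0)=0$. It is analytic near the closed upper half-plane and grows logarithmically. It satisfies $\Phi'(0)=R$ and $\operatorname{Im}\Phi\ge0$. On the real axis, $\operatorname{Im}\Phi$ is even, while $\operatorname{Re}\Phi=-\arg E$ is odd, increasing and bounded.

The eigenvalues of $\Lambda^{1/2}$ are simple. They are $0$ and the $\omega>0$ at which $F(\omega)$ is real. So at most $\pi^{-1}\operatorname{Re}\Phi(\omega)+3/2$ of them lie in $[0,\omega]$. Integrating this count against $2(1-\omega)$ on $[0,1]$ gives

$$\operatorname{tr}(\mathrm{Id}-\Lambda^{1/2})_+^2\le\frac32+\frac1\pi\int_0^\infty(1-t)_+^2\,d\operatorname{Re}\Phi(t).\tag{10}$$

**Step 3: A family of sum rules.** Fix $y>0$ and apply Cauchy's theorem to $\Phi(z)/(z^2\sqrt{y^2-z^2})$ in the upper half-plane, using the principal square root. The large arc contributes nothing, the singularities at $\pm y$ are integrable, and the pole at zero has residue $R/y$. The principal value over $\mathbb R$ is therefore $i\pi R/y$. Taking imaginary parts,

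$$\int_{-y}^y\frac{\operatorname{Im}\Phi(\omega)\,d\omega}{\omega^2\sqrt{y^2-\omega^2}}+2\int_y^\infty\frac{\operatorname{Re}\Phi(\omega)\,d\omega}{\omega^2\sqrt{\omega^2-y^2}}=\frac{\pi R}{y}.\tag{11}$$

The first integral is nonnegative.

**Step 4: Mixing the sum rules.** Let $\varpi(y)=8/\pi-3y$. It is positive on $[0,x_*]$, and $\int_0^{x_*}\varpi=1$ by the definition of $x_*$. Put

$$k(\omega)=\int_0^{\min(\omega,x_*)}\frac{y^2\varpi(y)\,dy}{\omega^2\sqrt{\omega^2-y^2}}\ge0.$$

Integrating (11) against $y^2\varpi(y)$ on $[0,x_*]$ gives

$$\int_0^\infty k\operatorname{Re}\Phi\le\frac{\pi R}2\int_0^{x_*}y\,\varpi(y)\,dy=\pi c_*R.\tag{12}$$

Direct integration gives

$$\int_0^tk=\int_0^{\min(t,x_*)}\varpi(y)\sqrt{1-y^2/t^2}\,dy,\qquad\int_0^t\varpi(y)\sqrt{1-y^2/t^2}\,dy=2t-t^2.$$

In particular $\int_0^\infty k=1$, and $\int_0^tk=2t-t^2$ for $t\le x_*$.

Let $x_*<t\le1$. Both $\varpi(y)$ and $\sqrt{1-y^2/t^2}$ decrease on $[x_*,t]$, and the mean of $\varpi$ there is at least $\varpi(0.81)>0$. By Chebyshev's integral inequality, their product has nonnegative integral over $[x_*,t]$. So $\int_0^tk\le2t-t^2$.

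We conclude that $\int_t^\infty k\ge(1-t)_+^2$ for all $t\ge0$. By Fubini's theorem, the integral in (10) is at most the left side of (12). ∎

### A.6 Proof of Theorem 4.3(i): Upper Bound

We bound the total squared error before the projection onto $\Theta$, which cannot increase it. Put

$$Q=(V\tau)^{2/3}T^{1/3}=\tau T/n_*=V\sqrt{\tau n_*}.$$

If $n_*<\ell^7$, then $V>T\sqrt\tau\,\ell^{-21/2}$, and the remainder term of the theorem exceeds the squared diameter of $\Theta$. So assume $n_*\ge\ell^7$. For large $T$, this gives $\eta n_*/2<n_1\le\eta n_*$ and $n_1\ge\ell^2$.

**Step 1: Detail coefficients.** The thresholded coefficient $\hat c$ minimizes $\frac12\|Y[w]-\cdot\|^2+\lambda_n\|\cdot\|$. With $c=\theta[w]$, optimality and the triangle inequality give

$$\|\hat c-c\|^2\le(\|Y[w]-c\|-\lambda_n)\|\hat c-c\|+2\lambda_n\|c\|.$$

Therefore

$$\|\hat c-c\|^2\le4\lambda_n\|c\|+2\|\xi[w]\|^6/\lambda_n^4+2\|b[w]\|^2.$$

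There are at most $T/n$ detail vectors of scale $n$. Their supports are disjoint, so $\sum\|\theta[w]\|\le V\sqrt n/2$. By Lemma A.2(b), the first two terms contribute at most

$$C_0Q\sum_{\text{dyadic }n\le n_1}\Big[(n/n_*)^{1/6}+(n/n_*)^{1/3}+\ell^2n_*^{-1/3}n^{-7/6}\Big]\le C_0\eta^{1/6}Q$$

in expectation, for large $T$.

**Step 2: The shrinkage map.** Let $\mathcal S_\sigma$ be the singular value shrinkage at level $\sigma$. The odd function $y\mapsto\operatorname{sign}(y)(|y|-\sigma^2/|y|)_+$ is 2-Lipschitz in each of $y$ and $\sigma$, and moves $y$ by at most $\sigma$.

For symmetric matrices $A,A'$ with eigenpairs $(a_i,e_i)$ and $(a_j',e_j')$, every function $F$ satisfies

$$\|F(A)-F(A')\|_F^2=\sum_{i,j}\big(F(a_i)-F(a_j')\big)^2\langle e_i,e_j'\rangle^2.$$

Applying this to symmetric dilations shows that $\mathcal S_\sigma$ is 2-Lipschitz in Frobenius norm.

**Step 3: Exceptional groups.** Write the matrix of a group as $X+N+B$, according to $Y=\theta+\xi+b$. Call the group *calm* if all its times are regular and the variation of the path on it is at most $\ell^{-4}$.

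At most $C\ell^{24}(1+V)$ groups are not calm. Since $\hat\sigma^2\le\tau$, each has expected squared error at most $C_0(P\tau+\mathbb E\|B\|_F^2)$. There are at most $P+\log_2T$ leftover cells, and each costs at most $4\tau+2\mathbb E\|b[w]\|^2$. The number $P$ depends only on the model. By Lemma A.2(a), these errors total at most $C\ell^{24}(1+V)$.

**Step 4: Idealizing the noise.** Fix a calm group and put $\sigma^2=\operatorname{tr}I(\theta_{t_0})^{-1}\le\tau$. Then $P\,\mathbb E(\hat\sigma-\sigma)^2=o(1)$, because $t_0$ is regular. Append $2P$ zero columns to all matrices, an operation that commutes with $\mathcal S_\sigma$.

Let $\Pi$ be the projection onto the row space of $X$. It is deterministic and has rank at most $P$. The trace norm is at most the sum of the absolute entries, and $P^2\sqrt\chi\le4$. So Lemma A.2(b) and (c) give

$$\mathbb E\|N\Pi\|_F^2\le2P^2\chi\tau\le8\tau,\qquad\mathbb E\|NN^\top-\sigma^2\mathrm{Id}\|_{\rm tr}\le3P^2\sqrt\chi\,\tau\le12\tau.$$

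Take a singular value decomposition of $N'=N(\mathrm{Id}-\Pi)$ whose $P$ right singular vectors lie in $\ker\Pi$. Replace every singular value by $\sigma$, and call the result $N^\circ$. Then $N^\circ N^{\circ\top}=\sigma^2\mathrm{Id}$ and $XN^{\circ\top}=0$. Since $(y-\sigma)^2\le|y^2-\sigma^2|$ for $y\ge0$,

$$\|N'-N^\circ\|_F^2\le\|NN^\top-\sigma^2\mathrm{Id}\|_{\rm tr}+\|N\Pi\|_F^2.$$

Hence $\mathbb E\|N-N^\circ\|_F^2\le C_0\tau$.

**Step 5: The error under ideal noise.** We have $\mathcal S_\sigma(X+N^\circ)=S^\circ(X+N^\circ)$, where $S^\circ=XX^\top(XX^\top+\sigma^2\mathrm{Id})^{-1}$. Its squared error is

$$\mathcal O=\|(\mathrm{Id}-S^\circ)X\|_F^2+\sigma^2\|S^\circ\|_F^2=\min_S\Big\{\|(\mathrm{Id}-S)X\|_F^2+\sigma^2\|S\|_F^2\Big\}.$$

Let $X_i$ be the rows of $X$, and let $U=\sum_i\|X_{i+1}-X_i\|$. Averaging over cells does not increase variation, so $U\le\sqrt{n_1}\,V_{\mathcal G}$. Here $V_{\mathcal G}$ is the variation of the path on the group.

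For $a>0$, take $\mu_i=a\|X_{i+1}-X_i\|$ in Lemma A.3, treating zero increments by a limit. Choose Pinsker's filter $S=(\mathrm{Id}-\Lambda^{1/2})_+$, which satisfies $(\mathrm{Id}-S)^2\preceq\Lambda$. Then

$$\mathcal O\le\inf_{a>0}\Big\{\frac Ua+\tau c_*\sqrt{PaU}\Big\}+\frac{3\tau}2=\kappa_*(\tau U)^{2/3}P^{1/3}+\frac{3\tau}2.$$

**Step 6: Summation.** By Step 2, the error norm on a calm group is at most

$$\sqrt{\mathcal O}+2\|N-N^\circ\|_F+2\|B\|_F+2\sqrt P\,|\hat\sigma-\sigma|.$$

Its expected square is therefore at most

$$(1+\sqrt\eta)\,\kappa_*(\tau V_{\mathcal G})^{2/3}(n_1P)^{1/3}+C_0\eta^{-1/2}\big(\tau+\mathbb E\|B\|_F^2\big).$$

By Hölder's inequality, the first terms sum to at most $(1+\sqrt\eta)\kappa_*Q$. The number of groups is at most $T/(n_1P)\le2\eta Q/\tau$. Adding Steps 1 and 3 and using Lemma A.2(a), the total expected squared error is at most

$$(\kappa_*+C_0\eta^{1/6})Q+C\ell^{24}(1+V).$$

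Divide by $T$ and recall that $\eta=\chi^{1/8}$. ∎

### A.7 Proof of Theorem 4.3(ii): Lower Bound

We follow the van Trees approach to Pinsker-type bounds, with a prior on staircases. Fix $\delta\in(0,1)$ and an interior point $\theta^\circ$ of $\Theta$. In this proof, constants may also depend on $\delta$, $\theta^\circ$ and $V$.

**Step 1: The prior.** Let $(\lambda_k,v_k)$ be orthonormal eigenpairs of $I(\theta^\circ)$, and let $\tau^\circ=\sum_k\lambda_k^{-1}$. Put

$$\Omega=\Big(\frac{2(1-\delta)V^2T}{c_*\tau^\circ}\Big)^{1/3},\qquad m=\lfloor x_*\Omega/2\rfloor,\qquad n=\lfloor T/m\rfloor.$$

Cut time into $m$ blocks of length $n$, and attach the remaining times to the last block. For $1\le j<m$ and $t$ in block $i$, let

$$w_j(t)=\sqrt{\frac2{mn}}\cos\frac{\pi j(i-1/2)}m,\qquad\omega_j=2m\sin\frac{\pi j}{2m}\in[2j,\,x_*\Omega].$$

The $w_j$ are orthonormal on $\{1,\dots,mn\}$. Riemann sums give $\sum\omega_j\sim x_*^2\Omega^2/\pi$ and $\sum\omega_j^2\sim x_*^3\Omega^3/4$. With the equation defining $x_*$, this yields

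$$\sum_j\omega_j(\Omega-\omega_j)\sim\frac{c_*\Omega^3}2,\qquad\sum_j\Big(1-\frac{\omega_j}\Omega\Big)\sim\frac{3c_*\Omega}2.\tag{13}$$

Let $X_{jk}$ be i.i.d. with a smooth compactly supported density, second moment one, and Fisher information at most $1+\delta$. Such a density is obtained by smoothly cutting off the square root of the Gaussian density and rescaling. Set

$$\theta_t=\theta^\circ+\sum_{j,k}c_{jk}w_j(t)v_k,\qquad c_{jk}=\lambda_k^{-1/2}(\Omega/\omega_j-1)^{1/2}X_{jk}.$$

Then $\max_t\|\theta_t-\theta^\circ\|\le C\Omega/\sqrt T=O(T^{-1/6})$, so the path stays in $\Theta$ for large $T$.

**Step 2: The variation constraint.** The cosine basis diagonalizes the sum of squared increments. By Cauchy–Schwarz, the squared total variation is thus at most $(mn)^{-1}\sum\omega_j^2c_{jk}^2$. By (13), this sum has mean $(1-\delta+o(1))V^2T$. It consists of $O(\Omega)$ independent terms of size $O(\Omega^2)$. By Hoeffding's inequality, the total variation exceeds $V$ with probability at most $e^{-c\Omega}$.

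**Step 3: The Bayes risk.** We use the van Trees inequality (Gill & Levit, 1995). Suppose a scalar parameter has a smooth compactly supported prior with Fisher information $\mathcal I_0$. Suppose the likelihood is absolutely continuous in the parameter, with a centered score of variance at most $\mathcal I$. Then every estimator has Bayes squared error at least $1/(\mathcal I+\mathcal I_0)$.

Condition on all coefficients except $c_{jk}$. The likelihood is locally Lipschitz in $c_{jk}$, with score

$$\sum_tw_j(t)\,v_k^\top J(u_t;\theta_t)^\top\psi(\epsilon_t).$$

This is a sum of martingale differences. By Lemma A.1(b) and (d), its variance is

$$\sum_tw_j(t)^2\big(\lambda_k+O(\gamma^{t-1}+T^{-1/6})\big)\le(1+\delta)\lambda_k$$

for large $T$, uniformly in $j$ and the coefficients. The prior information is at most $(1+\delta)\lambda_k/(\Omega/\omega_j-1)$. So the Bayes error for $c_{jk}$ is at least $(1-\omega_j/\Omega)/((1+\delta)\lambda_k)$.

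By Bessel's inequality and (13), the total Bayes error is at least

$$(1+o(1))\frac{3c_*\Omega\tau^\circ}{2(1+\delta)}=(1+o(1))\frac{(1-\delta)^{1/3}}{1+\delta}\,\kappa_*(V\tau^\circ)^{2/3}T^{1/3}.$$

We may restrict attention to $\Theta$-valued estimators. Paths that violate the constraint then contribute at most $CTe^{-c\Omega}=o(1)$. Divide by $T$ and let $T\to\infty$. Finally let $\delta\to0$, and let $\theta^\circ$ approach a maximizer of $\operatorname{tr}I(\theta)^{-1}$. ∎

### A.8 Proof of Corollary 4.4: Unrestricted $K$

For the first claim, let $\theta$ be Frobenius-orthonormal coordinates on the affine hull of the $W^{(k)}$.

For (a), general position makes any set of at most $2s$ mechanisms affinely independent. There are finitely many supports. So some $\gamma_s>0$ satisfies $\|W(\alpha)-W(\alpha')\|_F\ge\gamma_s\|\alpha-\alpha'\|$ for all $s$-sparse $\alpha,\alpha'\in\Delta^{K-1}$. Let $\hat\alpha_t$ be an $s$-sparse point of the simplex whose matrix is nearest to $W(\hat\theta_t)$. Then $\|\hat\alpha_t-\alpha_t\|\le2\|\hat\theta_t-\theta_t\|/\gamma_s$, and Theorem 4.3 applies.

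For (b), we use the van Kampen–Flores theorem (Matoušek, 2003, Theorem 5.1.1): no continuous map from the $(s-1)$-skeleton of a simplex with $2s+1$ vertices into $\mathbb R^{2s-2}$ is injective. Here $Ld^2\le2s-2$. Apply the theorem to $\alpha\mapsto W(\alpha)$ on any $2s+1$ mechanisms. ∎
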